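\documentclass[conference,twocolumn,final]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Optimization Problem}
\newtheorem{corollary}{Corollary}
\newcommand{\eq}[1]{Eq.~\eqref{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{Femto-Caching with Soft Cache Hits over Long Sessions: Approximation Thresholds for Joint Caching and Autoplay Recommendation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A soft cache hit serves a user with a related content that is stored nearby. Existing guarantees for cache placement treat one request at a time, although in autoplay feeds and personalized radio each content determines what can be played next. We optimize placement and recommendations jointly over whole sessions. Contents have equal size, consecutive contents must be adjacent in a directed relation graph common to all users, and a user, whose cells are fixed during a session, continues with probability $a$ after each content. The objective is not submodular. For a single cache, with replays counted as hits, we nevertheless obtain a $(1-1/e-\varepsilon)$-approximation for every fixed $a$. For overlapping caches that are large compared with the mean session length, we obtain a constant ratio on every graph, independently of $a$. For such caches we also determine the exact approximation threshold $\kappa(a)$, assuming $\mathrm{P}\ne\mathrm{NP}$, when the graph has no short cycles, or when replays are not counted and repetition-free playlists are available. The threshold tends to $1-1/e$ for short sessions and to $0.3178\ldots$ for long ones, where it is attained by caching playlists about $15\%$ longer than the mean session. If the user instead picks at random between two recommendations, every constant ratio is NP-hard to achieve, even for one cache.
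\end{abstract}

\section{Introduction}
\label{sec:intro}

A cache at a small cell (SC) holds a tiny part of the content catalogue. Femto-caching~\cite{femto} compensates by letting a user draw on all the cells in her range. Sermpezis, Spyropoulos, Vigneri and Giannakas~\cite{sch} combined this with \emph{soft cache hits}, in which a related cached content is offered in place of a missing one. They proved that the resulting hit ratio is submodular. A placement within a factor $1-1/e$ of the optimum can therefore be computed, for one cache and for overlapping caches alike~\cite{sch,ccpv}. They also pointed to the joint optimization of caching and recommendation as a source of further gains.

That analysis concerns a single request. One of the original motivations for soft hits, however, is \emph{sequential} consumption~\cite{chants}, such as videos played back to back or personalized radio. There, the content served now determines which contents may be served next. A recommender may accept a few misses in order to lead the user to a cached region of the catalogue, and a cached content is worth more if it leads to other cached contents. Later work optimizes such recommendations over long sessions for a \emph{given} cache~\cite{show,order,soba}. Joint designs have been analyzed for a \emph{single round} of recommendations~\cite{chatz,costantini,tsigkari}. To our knowledge, no approximation guarantee is known for choosing the caches when the recommender plans over the whole session.

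The difficulty is that cached contents now complement each other, so submodularity is lost. We show that the problem remains approximable within a constant factor when the system chooses the next content, which we call \emph{autoplay}. We also show that sessions separate the single cache from femto-caching: overlap reduces the best achievable ratio by a factor of almost two. Our contributions, all for equal content sizes and a relation graph common to all users, are as follows.

\begin{itemize}[leftmargin=*]
\item \emph{Session model:} We extend femto-caching with soft hits to sessions that continue with probability $a$ after each content (Section~\ref{sec:problem}).
\item \emph{Single cache:} When replays count as hits, we achieve $1-1/e-\varepsilon$ on every graph, in polynomial time for fixed $a$ and $\varepsilon$ (Section~\ref{sec:single}).
\item \emph{Femto-caching:} For caches that are large compared with the mean session length, we achieve the ratio $0.2$ on every graph and for every $a$. If the graph has no short cycles, or if replays are not counted and repetition-free playlists are available, we achieve $\kappa(a)-\varepsilon$ for an explicitly defined $\kappa(a)\ge0.3178$. We prove that $\kappa(a)+\varepsilon$ is NP-hard (Section~\ref{sec:femto}).
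\item \emph{Recommendation lists:} If the user picks at random between two recommendations, no constant ratio is possible unless $\mathrm{P}=\mathrm{NP}$ (Section~\ref{sec:lists}).
\end{itemize}

Section~\ref{sec:eval} evaluates the guarantees numerically. Sections~\ref{sec:related} and~\ref{sec:conclusions} cover related work and open questions. The longer proofs are in the appendices.

\section{Problem Setup}
\label{sec:problem}

\subsection{Network and Caching Model}

\textbf{Content Model}: The catalogue $\mathcal K$ has $K$ contents of equal size. A directed \emph{relation graph} $G$ on $\mathcal K$ has an arc $(v,v')$ if $v'$ may be played after $v$. Every content has at least one successor, and loops are allowed. We write $g$ for the length of a shortest directed cycle of $G$.

\textbf{Cache Model}: There is a set $\mathcal M$ of $M$ SCs. A \emph{placement} stores a set $S_j$ of at most $C\le K$ contents at each SC $j$.

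\textbf{User Model}: A session has \emph{type} $r$ with probability $p_r$. The type specifies the set $J_r\subseteq\mathcal M$ of SCs in range, which is fixed during the session. It also specifies a nonempty set $A_r\subseteq\mathcal K$ of acceptable first contents, namely the requested content and the substitutes that this user accepts for it. Types thus express per-user popularity, per-user acceptance of the first content, and uncertain location, as in~\cite{sch}.\footnote{Types are listed explicitly in the input. If they can only be sampled, Hoeffding's inequality and a union bound show that $O(KM/\varepsilon^2)$ samples preserve the hit ratio of all placements up to an additive $\varepsilon$, with high probability.} We write $d_r(v)$ for the distance in $G$ from $A_r$ to $v$.

\subsection{Soft Cache Hits over a Session}

The recommender knows the type and the placement. It plays a walk $v_0,v_1,\ldots$ of $G$ with $v_0\in A_r$. After each content, the user continues with a rational probability $a\in(0,1)$, so a session has mean length $L=1/(1-a)$.

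\begin{definition}[Session hit ratio]\label{def:hit}
If the contents in range form the set $S$, the hit ratio of type $r$ is
\begin{equation}\label{eq:hit}
h_r(S)=\max_{v_0\in A_r,\,v_1,\ldots}\ (1-a)\sum_{t\ge0}a^t\,\mathbf 1\{v_t\in S\},
\end{equation}
where the maximum is over walks of $G$. The hit ratio of a placement is $f=\sum_r p_r\,h_r\big(\bigcup_{j\in J_r}S_j\big)$, and $\OPT$ is its maximum.
\end{definition}

Thus $f$ is the long-run fraction of viewings served from the edge. Maximizing it optimizes caching and recommendation jointly. As $a\to0$ only the first request matters, which is the situation of~\cite{sch}. A walk may return to a content, so we distinguish two conventions.
\begin{description}
\item[Sub-case 1:] Replays count as hits, as in \eq{eq:hit} and in the Markov model of~\cite{show}.
\item[Sub-case 2:] Only the first viewing of each content can count as a hit. We then write $h^\circ_r$, $f^\circ$ and $\OPT^\circ$.
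\end{description}
Two viewings of the same content are at least $g$ steps apart, so
\begin{equation}\label{eq:girth}
(1-a^g)\,f\le f^\circ\le f .
\end{equation}
The two conventions therefore almost coincide when $g\gg L$.

Neither objective is submodular. Take $A_r=\{1,2\}$ and the arcs $1\to4$, $2\to3$, $3\to4$, $4\to4$. Content $3$ adds nothing to the cache $\{1\}$, but it adds $a(1-a)$ to the cache $\{1,2\}$.

\begin{table}[t]
\centering
\caption{Important Notation}
\begin{tabular}{|l|l|}
\hline
$G$, $g$ & relation graph, length of its shortest cycle\\ \hline
$C$ & capacity of each SC\\ \hline
$a$, $L$ & continuation probability, mean session length\\ \hline
$p_r$, $A_r$, $J_r$ & probability, first contents and SCs of type $r$\\ \hline
$d_r(v)$ & distance from $A_r$ to content $v$\\ \hline
$f$, $f^\circ$ & hit ratio with and without replays\\ \hline
$\kappa(a)$, $\kappa_*$ & femto-caching threshold, its limit as $a\to1$\\ \hline
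$\ell_*$ & playlist length that guarantees $\kappa_*$\\ \hline
\end{tabular}
\end{table}

\section{Single Cache with Autoplay}
\label{sec:single}

We begin with one cache, in Sub-case 1. This also covers networks in which each session uses one SC, because their caches can be optimized separately.

\begin{problem}\label{prob:single}
Maximize $f(S)=\sum_rp_rh_r(S)$ over $S\subseteq\mathcal K$, subject to $|S|\le C$.
\end{problem}

For a given $S$, \eq{eq:hit} is a discounted Markov decision problem. It can be solved in polynomial time, and it has an optimal policy that depends only on the current content~\cite{puterman}. With one cache, all sessions can use the same policy, so two sessions that meet never separate again. This lets us cut an optimal cache into small \emph{bundles}, such that each session needs only one of them.

Fix $\varepsilon\in(0,1/4)$. Let $T$ be the least integer with $a^T\le\varepsilon(1-a)$, and put $b=\lceil T/\varepsilon\rceil$. A bundle is any set of at most $3b/\varepsilon$ contents. For a family $\mathcal B$ of bundles, let
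\[
F(\mathcal B)=\sum_rp_r\max_{B\in\mathcal B}h_r(B),\qquad F(\emptyset)=0 .
\]

\begin{lemma}\label{lem:bundles}
Some family $\mathcal B$ of bundles satisfies $\sum_{B\in\mathcal B}|B|\le C$ and $F(\mathcal B)\ge(1-4\varepsilon)\OPT$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bundles}.
\end{proof}

\begin{algorithm}[t]
\caption{Bundle placement for Problem~\ref{prob:single}.}\label{alg:single}
\begin{algorithmic}[1]
\State List all bundles $B$ and compute every $h_r(B)$.
\State Maximize $F(\mathcal B)$ subject to $\sum_{B\in\mathcal B}|B|\le C$, using the knapsack greedy algorithm of~\cite{sviridenko}.
\State \Return $S=\bigcup_{B\in\mathcal B}B$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:single}
For fixed $a$ and $\varepsilon$, and every relation graph, Algorithm~\ref{alg:single} runs in polynomial time and returns a cache with
\[
f(S)\ge(1-4\varepsilon)\left(1-\frac1e\right)\OPT .
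\]
When loops are allowed, any constant ratio above $1-1/e$ is NP-hard to achieve.
\end{theorem}
\begin{proof}
There are $K^{O(b/\varepsilon)}$ bundles. The function $F$ is monotone and submodular, since it is a nonnegative sum of maxima. The algorithm of~\cite{sviridenko} maximizes any such function under a knapsack constraint within a factor $1-1/e$. The output has at most $C$ contents and satisfies $f(S)\ge F(\mathcal B)$, so Lemma~\ref{lem:bundles} gives the bound. If $G$ has only loops, then $h_r(S)=\mathbf 1\{A_r\cap S\neq\emptyset\}$. This is maximum coverage, for which $1-1/e$ is optimal~\cite{feige}.
\end{proof}

\emph{Remark:} The same proof applies if an arc $(v,v')$ is accepted only with probability $u_{vv'}$, so that the user continues along it with probability $a\,u_{vv'}$, and the objective is the expected number of hits.

\section{Femtocaching with Autoplay}
\label{sec:femto}

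\begin{problem}\label{prob:femto}
Maximize $f$ (Sub-case 1) or $f^\circ$ (Sub-case 2) over all placements with $|S_j|\le C$ for every $j\in\mathcal M$.
\end{problem}

Users now see different caches and follow different policies, so the argument of Section~\ref{sec:single} fails. One stored content can be a step on many walks whose other steps are held by many other SCs. We will see that, in the worst case, an efficient algorithm cannot exploit walks that span several SCs. It does best by giving each SC walks of its own.

\subsection{Caching Playlists}

A \emph{playlist} of length $\ell$ is a walk of $\ell$ contents, and its first content is its \emph{head}. Suppose that an SC in $J_r$ stores a playlist with head $v$. By leading the user to $v$ and then along the playlist, the recommender obtains
\begin{equation}\label{eq:playlist}
h_r\ \ge\ a^{d_r(v)}(1-a^\ell).
\end{equation}
The same bound holds for $h_r^\circ$ if the playlist is \emph{repetition-free}, because a content of the playlist that is met on the way to $v$ is only counted earlier. Repetition-free playlists can be found greedily from every head if $g\ge\ell$, or if every content has at least $\ell$ successors.

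Consider a session that has a hit at every step of some placement. Replace each stored content by a playlist of length $\ell$ with probability $1/\ell$, and discard it otherwise. The expected storage does not grow. The user now waits about $\ell$ steps and then has $\ell$ hits. The next definition describes the best trade-off of this kind.

\begin{definition}\label{def:kappa}
Let $\nu=(\nu_\ell)_{\ell\ge1}$ be nonnegative with $\sum_\ell\ell\nu_\ell\le1$. At every pair $(t,\ell)$ with $t\ge0$ and $\ell\ge1$, place an independent Poisson number of points with mean $\nu_\ell$. Let $\kappa(a,\nu)$ be the expected maximum of $a^t(1-a^\ell)$ over all points, where an empty maximum is zero. Equivalently,
\begin{equation}\label{eq:kappa}
\kappa(a,\nu)=\int_0^1\Big(1-e^{-\sum_\ell\nu_\ell N_\ell(y)}\Big)dy,
\end{equation}
where $N_\ell(y)=|\{t\ge0:a^t(1-a^\ell)>y\}|$. We set $\kappa(a)=\sup_\nu\kappa(a,\nu)$.
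\end{definition}

Let $s_*=1.1461\ldots$ be the positive solution of $e^s=s+2$, and put
\[
\kappa_*=\frac{1-e^{-s_*}}{1+s_*}=0.3178\ldots,\qquad
\ell_*=\left\lceil\frac{s_*}{\ln(1/a)}\right\rceil\le\lceil s_*L\rceil .
\]

\begin{lemma}\label{lem:kappa}~\\
(1) If $\nu_\ell=1/\ell$ for a single length $\ell$, then
\begin{equation}\label{eq:atom}
\kappa(a,\nu)=\frac{1-a^\ell}{1+(1-a)/(e^{1/\ell}-1)},
\end{equation}
and this is at least $\kappa_*$ for $\ell=\ell_*$.\\
(2) We have $\kappa_*\le\kappa(a)\le\kappa_*/a$. Moreover, $\kappa(a)\to1-1/e$ as $a\to0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:kappa}.
\end{proof}

Definition~\ref{def:kappa} refers to a session with a hit at every step. The following lemma shows that this is the worst case, for all $\nu$ at once.

\begin{lemma}\label{lem:thinning}
Let $\rho_t\in[0,1]$. If the mean number of points at $(t,\ell)$ is changed to $\rho_t\nu_\ell$, the expected maximum is at least $\kappa(a,\nu)\,(1-a)\sum_ta^t\rho_t$.
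\end{lemma}
\begin{proof}
Let $Y_t$ be the largest $1-a^\ell$ among the points at time $t$, and let $Z_t=\sup_{i\ge0}a^iY_{t+i}$. Since $Z_t=\max(Y_t,aZ_{t+1})$,
\[
\E Z_t=a\,\E Z_{t+1}+\E(Y_t-aZ_{t+1})^+ .
\]
Let $Y$ and $Z$ be independent, with the laws that $Y_0$ and $Z_0$ have when all $\rho_t=1$. In that case the identity gives $\E(Y-aZ)^+=(1-a)\kappa(a,\nu)$.

In general, $Z_{t+1}$ is independent of $Y_t$ and stochastically smaller than $Z$. Also $\Pr(Y_t>y)\ge\rho_t\Pr(Y>y)$ for $y\ge0$, by concavity of $1-e^{-x}$. Hence
\[
\E Z_t\ge a\,\E Z_{t+1}+\rho_t(1-a)\kappa(a,\nu).
\]
Iterating from $t=0$ proves the claim.
\end{proof}

We choose the heads with the following linear program, in which $0\le t<2K$:
\begin{align}
\text{maximize}\quad&\sum_rp_r(1-a)\sum_ta^t\rho_{rt}\label{eq:lp}\\
\text{s.t.}\quad&\sum_{i\le t}\rho_{ri}\le\sum_{j\in J_r}\ \sum_{v:\,d_r(v)\le t}x_{vj}\quad\forall r,t,\label{eq:supply}\\
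&\sum_vx_{vj}=C\ \ \forall j,\qquad x\ge0,\quad 0\le\rho\le1 .\nonumber
\end{align}

\begin{lemma}\label{lem:lp}
The value of this program is at least $\OPT^\circ$.
\end{lemma}
\begin{proof}
Let $x$ be the indicator vector of an optimal placement with full caches. Let $\rho_{rt}$ indicate a counted hit at step $t$ of the optimal walk of type $r$. The hits up to step $t$ are distinct contents at distance at most $t$, so \eq{eq:supply} holds. There are at most $K$ hits. Move those at steps $t\ge K$ to the consecutive steps $K,K+1,\ldots$. This does not decrease the objective. It preserves \eq{eq:supply}, whose right-hand side is constant for $t\ge K-1$.
\end{proof}

\begin{algorithm}[t]
\caption{Playlist placement for Problem~\ref{prob:femto}.}\label{alg:femto}
\begin{algorithmic}[1]
\Statex \textbf{Input:} integers $n_\ell\ge0$ with $\sum_\ell\ell\,n_\ell\le C$
\State Solve the linear program of \eq{eq:lp}.
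\For{each SC $j$, each $\ell$, and $n_\ell$ times}
\State Draw a head $v$ independently, with probability $x_{vj}/C$.
\State Store at $j$ a playlist of length $\ell$ with head $v$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:femto}
Algorithm~\ref{alg:femto} can be implemented in deterministic polynomial time so that its output satisfies $f\ge\gamma\,\OPT^\circ\ge\gamma(1-a^g)\OPT$, where:
\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item $\gamma=(1-\ell_*/C)\,\kappa_*$, if every SC stores $\lfloor C/\ell_*\rfloor$ playlists of length $\ell_*$;
\item $\gamma=\kappa(a)-\varepsilon$, for suitable $(n_\ell)$, if $C$ exceeds a constant that depends only on $a$ and $\varepsilon$.
\end{enumerate}
If the playlists are repetition-free, then also $f^\circ\ge\gamma\,\OPT^\circ$.
\end{theorem}
\begin{proof}
Put $\nu_\ell=n_\ell/C$. Let $V_r$ be the largest right-hand side of \eq{eq:playlist} over the playlists stored in $J_r$. A playlist of length $\ell$ gives more than $y$ exactly when its head has $d_r(v)<N_\ell(y)$. By independence and \eq{eq:supply}, with $\rho_{rt}=0$ for $t\ge2K$,
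\begin{align*}
\Pr(V_r\le y)&\le\exp\Big(-\sum_\ell\nu_\ell\sum_{j\in J_r}\ \sum_{d_r(v)<N_\ell(y)}x_{vj}\Big)\\
&\le\exp\Big(-\sum_\ell\nu_\ell\sum_{t<N_\ell(y)}\rho_{rt}\Big).
\end{align*}
The last expression is the distribution function of the maximum in Lemma~\ref{lem:thinning}. Together with Lemma~\ref{lem:lp}, this gives
\[
\E\sum_rp_rV_r\ge\kappa(a,\nu)\,\OPT^\circ .
\]
Each $V_r$ takes at most $KC+1$ values, and its distribution function remains an explicit product when some heads are fixed. We can therefore fix the heads one by one, by the method of conditional expectations.

By \eq{eq:kappa}, $\kappa(a,\theta\nu)\ge\theta\kappa(a,\nu)$ for $\theta\in[0,1]$. With Lemma~\ref{lem:kappa} this gives (1). For (2), take a finitely supported $\nu'$ with $\kappa(a,\nu')\ge\kappa(a)-\varepsilon/2$, which exists by monotone convergence, and set $n_\ell=\lfloor C\nu'_\ell\rfloor$. The comparison with $\OPT$ follows from \eq{eq:girth}.
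\end{proof}

\subsection{Graphs with Short Cycles}

If replays count and $G$ has short cycles, a few contents can produce many hits, and the factor $1-a^g$ is small. A playlist that goes around a short cycle also needs little storage. Charging it only for its distinct contents restores a constant ratio.

\begin{theorem}\label{thm:replay}
In Sub-case 1, for every relation graph, every $a$ and every $C>\ell_*$, a placement with
\[
f\ \ge\ \Big(1-\frac{\ell_*}{C}\Big)\Big(1-\frac1e\Big)\kappa_*\,\OPT
\]
can be computed in deterministic polynomial time. Here $(1-1/e)\kappa_*>0.2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:replay}.
\end{proof}

\subsection{Hardness of Approximation}

The analysis of Algorithm~\ref{alg:femto} credits each session with a single playlist from a single SC. Nevertheless, its ratio cannot be improved.

\begin{theorem}\label{thm:hard}
Fix $a$, $\varepsilon\in(0,1/2)$ and integers $C_0,g_0\ge1$. Consider instances of Problem~\ref{prob:femto} with $g\ge\max(g_0,C)$, in which each session sees $O(L\log(1/\varepsilon))$ SCs. In either sub-case, it is NP-hard to distinguish an optimum of at least $1-\varepsilon$ from an optimum of at most
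\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item $\kappa(a)+\varepsilon$, among instances with $C\ge C_0$;
\item $1-a^C+\varepsilon$, among instances with $C=C_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

The reduction hides walks that take each content from a different SC. Linking the contents of two SCs requires solving a hard labeling problem, so an efficient placement is left with playlists. A maximum coverage instance then forces these playlists to overlap as the Poisson points of Definition~\ref{def:kappa} do.

Since $1-a^C\le C/L$, item (2) shows that a constant ratio requires $C=\Omega(L)$. Item (1) and Theorem~\ref{thm:femto} give our main result.

\begin{corollary}\label{cor:threshold}
Assume $\mathrm P\ne\mathrm{NP}$ and fix $a$. As the lower bound on $C$ grows, the best polynomial-time ratio for Problem~\ref{prob:femto} tends to $\kappa(a)$ in each of the following settings:
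\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item Sub-case 1, when the lower bound on $g$ also grows;
\item Sub-case 2, on arbitrary graphs in which repetition-free playlists of the lengths used can be found from every head.
\end{enumerate}
As sessions become long, $\kappa(a)\to\kappa_*=0.3178\ldots$.
\end{corollary}

\section{Single Cache with Recommendation Lists}
\label{sec:lists}

Playlists work because the recommender controls the next content. Suppose instead that it shows two distinct successors of the current content, and that a continuing user picks one of them uniformly at random, as in~\cite{show} with lists of length two. The hit ratio is then the expectation of the sum in \eq{eq:hit}, under the best recommendation policy.

\begin{theorem}\label{thm:lists}
With two recommendations per step and any fixed $a\in(0,1)$, it is NP-hard to approximate the optimal hit ratio within any constant factor. This holds in both sub-cases, for a single cache, and with $|A_r|=1$.
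\end{theorem}
\begin{proof}
See Appendix~\ref{app:lists}.
\end{proof}

The optimum in these instances is small. The theorem therefore excludes multiplicative guarantees, and it leaves additive ones open.

\section{Evaluation of the Guarantees}
\label{sec:eval}

Table~\ref{tab:values} evaluates \eq{eq:atom} at $\ell=\ell_*$. This is the ratio to $\OPT^\circ$ that Algorithm~\ref{alg:femto} guarantees with a single playlist length, when $\ell_*$ divides $C$. The table also gives the upper bound $\kappa_*/a$ on the threshold. These are worst-case bounds, not simulation results. For sessions of mean length ten, one playlist length is already within $0.02$ of the threshold.

\begin{table}[h]
\centering
\caption{Bounds on the threshold $\kappa(a)$.}\label{tab:values}
\begin{tabular}{|l|c|c|c|c|}
\hline
Mean session length $L$ & 2 & 5 & 10 & 50\\ \hline
Playlist length $\ell_*$ & 2 & 6 & 11 & 57\\ \hline
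Guaranteed ratio & 0.423 & 0.350 & 0.334 & 0.321\\ \hline
Upper bound & 0.636 & 0.398 & 0.354 & 0.325\\ \hline
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}

\textbf{Caching and Recommendation.} Soft cache hits were introduced in~\cite{chants} and combined with femto-caching~\cite{femto} in~\cite{sch}. Joint caching and recommendation for one round is studied in~\cite{chatz}, and with approximation guarantees in~\cite{costantini,tsigkari}. The closest session models are those of Giannakas et al.~\cite{show,order,soba}, who optimize recommendations for given content costs. Their models allow longer lists and average quality constraints. Ours requires every recommendation to be related, and makes the placement in overlapping caches a decision variable. The recent system of~\cite{silc} uses lookahead and reordering to improve caching for short-video feeds.

\textbf{Approximation Techniques.} Our bundles are similar in spirit to restricted Steiner components~\cite{borchers}. Sampling heads and extending them recalls sample-and-augment algorithms for rent-or-buy problems~\cite{gkpr}. Theorem~\ref{thm:replay} uses pipage rounding~\cite{pipage}. Lemma~\ref{lem:cover} is Feige's hardness result for coverage~\cite{feige}, in the form for all budgets used in~\cite{flt}. Lemma~\ref{lem:gadget} uses a sliding-window version of the multilayered label cover of~\cite{dgkr}.

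\section{Conclusions}
\label{sec:conclusions}

Caching and autoplay recommendation can be optimized jointly over whole sessions, although the objective is not submodular. With replays counted and a fixed mean session length, a single cache retains the ratio $1-1/e$. With large overlapping caches and no benefit from replays, the threshold is $\kappa(a)$, and storing playlists attains it.

Our hard instances give each user a number of SCs that grows with $L$, and the threshold for two or three SCs per user remains open. So do the exact constant when replays count on graphs with short cycles, and the effect of unequal content sizes, per-user relation graphs and movement during a session.

\appendices

\section{Proof of Lemma~\ref{lem:bundles}}\label{app:bundles}

Let $S$ be an optimal cache. If $C\le3b/\varepsilon$, then $S$ is itself a bundle, so assume $C>3b/\varepsilon$. Fix an optimal policy that depends only on the current content. For $v\in S$, let $\sigma(v)$ be the next content of $S$ that this policy plays after $v$, with $\sigma(v)=v$ if there is none. Put $W_v=\{\sigma^i(v):0\le i<T\}$.

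\textbf{One set per session.} Suppose that the first hit of type $r$ is content $v$ at step $t$. Then $h_r(S)\ge(1-a)a^t$, and all hits before step $t+T$ lie in $W_v$. Hence
\begin{equation}\label{eq:window}
h_r(W_v)\ge h_r(S)-a^{t+T}\ge(1-\varepsilon)h_r(S).
\end{equation}

\textbf{Forming the bundles.} Each component of the graph $v\to\sigma(v)$ on $S$ has exactly one cycle. Choose a root $z$ on it and delete the arc leaving $z$. This leaves a tree directed towards $z$.

While the tree has more than $b$ vertices, take a deepest vertex $x$ whose subtree has more than $b$ vertices. Each child subtree of $x$ has at most $b$ vertices, and together they have at least $b$. Some of them therefore have a union $P$ with $b\le|P|\le2b$. Record the bundle $P\cup W_x$ and delete $P$ from the tree. When at most $b$ vertices remain, record their union with $W_z$ as a last bundle.

The $\sigma$-orbit of a vertex $v\in P$ stays in $P$ until it reaches $x$, so $W_v\subseteq P\cup W_x$. The same holds for the last bundle, with $z$ in place of $x$. Every $W_v$ is thus contained in a recorded bundle, and each recorded bundle has at most $3b$ contents.

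In a component with no deletion, the only bundle is the component itself. In a component with $n\ge1$ deletions, the sets $W_x$ and $W_z$ add at most $(n+1)T\le2nT$ contents. There are at most $C/b$ deletions in all, so the total size of the bundles is at most $(1+2\varepsilon)C$.

\textbf{Meeting the capacity.} Assign each type with a hit to one bundle $B$ that contains its set $W_v$, and credit $B$ with $p_rh_r(B)$. By \eq{eq:window}, the total credit is at least $(1-\varepsilon)\OPT$. Take bundles in decreasing order of credit per content, until the next one would exceed $C$. Either all are taken, or their total size is at least $C-3b\ge(1-\varepsilon)C$. The credit taken is therefore at least
\[
\frac{(1-\varepsilon)^2}{1+2\varepsilon}\,\OPT\ge(1-4\varepsilon)\OPT .
\]

\section{Proof of Lemma~\ref{lem:kappa}}\label{app:kappa}

Write $\eta=\ln(1/a)$.

\underline{Item (1):} The time of the first point is geometric with parameter $q=1-e^{-1/\ell}$. Hence $\kappa(a,\nu)=(1-a^\ell)q/(1-a+aq)$, which is \eq{eq:atom}.

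For $\ell=\ell_*$ we have $1-a^\ell\ge1-e^{-s_*}$ and $1/\ell\ge\eta/(s_*+\eta)$. It remains to prove
\[
1-e^{-\eta}\le s_*\big(e^{\eta/(s_*+\eta)}-1\big).
\]
Both sides vanish at $\eta=0$. Put $u=1+\eta/s_*$. The derivative of the left side is $e^{-\eta}\le e^{1-u}$, because $s_*\ge1$. The derivative of the right side is $u^{-2}e^{1-1/u}$. The latter is at least $e^{1-u}$, because $u-1/u\ge2\ln u$ for $u\ge1$.

\underline{Item (2):} The lower bound follows from item (1). For the upper bound, let $w(s)=1-e^{-s}$ and $\ln^+=\max(\ln,0)$. Then $N_\ell(y)\le\eta^{-1}\ln^+\!\big(w(\eta\ell)/(ay)\big)$. Changing the variable in \eq{eq:kappa} from $y$ to $ay$ gives
\[
\kappa(a,\nu)\le\frac1a\int_0^1\big(1-e^{-m(y)}\big)dy,
\]
where $m(y)=\sum_\ell(\nu_\ell/\eta)\ln^+\!\big(w(\eta\ell)/y\big)$.

Let $w_*=w(s_*)$ and $m_*(y)=s_*^{-1}\ln^+(w_*/y)$. Direct integration gives $\int_0^1(1-e^{-m_*})=w_*/(1+s_*)=\kappa_*$. By concavity, $1-e^{-m}\le1-e^{-m_*}+e^{-m_*}(m-m_*)$. It thus suffices to prove $\int e^{-m_*}m\le\int e^{-m_*}m_*$. Define
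\[
\Gamma(s)=\int_0^1e^{-m_*(y)}\ln^+\frac{w(s)}y\,dy .
\]
The two integrals are $\sum_\ell\ell\nu_\ell\,\Gamma(\eta\ell)/(\eta\ell)$ and $\Gamma(s_*)/s_*$, respectively. Since $\sum_\ell\ell\nu_\ell\le1$, we only need to show that $\Gamma(s)/s$ is largest at $s_*$.

For $s\le s_*$, $\Gamma(s)$ is a constant multiple of $w(s)^{1+1/s_*}$, so
\[
\frac d{ds}\ln\frac{\Gamma(s)}s=\frac{1+1/s_*}{e^s-1}-\frac1s .
\]
This is nonnegative and vanishes at $s_*$, because $(e^s-1)/s$ is increasing and equals $1+1/s_*$ at $s_*$. As $\Gamma$ is continuously differentiable, its tangent at $s_*$ passes through the origin.

For $s\ge s_*$, differentiation gives $\Gamma'(s)=(1-w)(1-\kappa_*/w)$, with $w=w(s)$. This decreases in $w$ when $w^2\ge\kappa_*$, which holds since $w_*>0.68$. So $\Gamma$ is concave on $[s_*,\infty)$ and lies below that tangent. This proves $\kappa(a)\le\kappa_*/a$.

Finally, a point at time $0$ exists with probability at most $1-1/e$, and later points give at most $a$. So $\kappa(a)\le1-1/e+a$. \eq{eq:atom} with $\ell=1$ gives the matching limit as $a\to0$.

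\section{Proof of Theorem~\ref{thm:replay}}\label{app:replay}

Write $\ell=\ell_*$. Let $c_v$ be the smaller of $\ell$ and the length of a shortest cycle through $v$. There is a playlist of length $\ell$ with head $v$ and at most $c_v$ distinct contents: go around that cycle if $c_v<\ell$, and take any walk otherwise. For $\lambda\in[0,1]^{\mathcal K\times\mathcal M}$, define
\begin{align*}
\Lambda_r(t)&=\sum_{j\in J_r}\ \sum_{v:\,d_r(v)\le t}\lambda_{vj},\\
U_r(\lambda)&=(1-a)\sum_{t\ge0}a^t\min\big(1,\Lambda_r(t)\big),
\end{align*}
and $U=\sum_rp_rU_r$. If $\lambda$ is the indicator vector of the heads of the stored playlists, \eq{eq:playlist} gives $f\ge(1-a^\ell)U(\lambda)$.

\textbf{Bounding the optimum.} Let $x$ indicate an optimal placement, and put $\lambda_{vj}=x_{vj}/c_v$. Fix $r$. Let $\tau$ be the first $t$ with $\Lambda_r(t)\ge1$, or $\infty$ if there is none. Put $I=(1-a)\sum_{t<\tau}a^t\Lambda_r(t)$, so that $U_r=I+a^\tau$.

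The steps from $\tau$ onwards contribute at most $a^\tau$ to $h_r$. Consider a content $v$ stored in $J_r$, with $d=d_r(v)<\tau$ and $c=c_v$. Its successive viewings occur no earlier than steps $d,d+c,d+2c,\ldots$. The sum of $a^t$ over its viewings before $\tau$ is therefore at most
\[
a^d+\frac1c\sum_{d<t<\tau}a^t\le\frac1c\Big((\ell-1)a^d+\sum_{d\le t<\tau}a^t\Big).
\]
Substitute $a^d=a^\tau+(1-a)\sum_{d\le t<\tau}a^t$ and sum over these contents. Their weights $1/c_v$ add up to less than $1$, so
\[
h_r\le a^\tau+(1-a)(\ell-1)(a^\tau+I)+I\le(1+s_*)U_r .
\]
The last step uses $(1-a)(\ell-1)\le\ln(1/a)(\ell-1)\le s_*$. Hence $U(\lambda)\ge\OPT/(1+s_*)$.

\textbf{Rounding.} Maximize $U$ subject to $\sum_vc_v\lambda_{vj}\le C-\ell$ for every $j$. This is a linear program of polynomial size, as $\Lambda_r(t)$ is constant for $t\ge K-1$. By concavity, its value is at least $(1-\ell/C)\OPT/(1+s_*)$.

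Define $\tilde U$ by replacing each $\min(1,\sum\lambda_{vj})$ in $U$ with $1-\prod(1-\lambda_{vj})$. Then $\tilde U\ge(1-1/e)U$, and $\tilde U=U$ at integral points. Also, $\tilde U$ is convex along any line on which one variable increases and one other decreases.

While an SC $j$ has two fractional variables, move them along the line that preserves $\sum_vc_v\lambda_{vj}$, to the endpoint with the larger $\tilde U$. This makes one of them integral and does not decrease $\tilde U$. In the end, each SC has at most one fractional variable, which we round up using the $\ell$ reserved slots. Since $(1-a^\ell)/(1+s_*)\ge\kappa_*$, the theorem follows.

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\subsection{The Starting Problem}

For some $\delta_0>0$, it is NP-hard to distinguish the following cases for a $5$-regular graph $H=(V,E)$~\cite{fhks}. In the \emph{yes case}, $H$ is $3$-colorable. In the \emph{no case}, every $3$-coloring leaves at least a fraction $\delta_0$ of the edges monochromatic.

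Tuples $u\in V^k$ and $e\in E^k$ are \emph{incident} if every coordinate of $u$ is an endpoint of the corresponding coordinate of $e$. A \emph{label} of $u$ gives a color to each coordinate. A label $\alpha$ of $e$ gives, in each coordinate, different colors to the two endpoints. It restricts to a label $\alpha|_u$ of any incident $u$.

In the \emph{$k$-fold game}, a uniformly random incident pair $(u,e)$ is drawn. Both $u$ and $e$ are then uniform. One prover sees $u$, the other sees $e$, and each answers with a label. They win if the labels agree on $u$. By Raz's theorem~\cite{raz}, for every $\delta>0$ and all sufficiently large constant $k$, they win with probability at most $\delta$ in the no case. This remains true if they share randomness.

\subsection{A Coverage Instance}

The next lemma is known~\cite{feige,flt}. We include its proof because we need the bound $\phi$.

\begin{lemma}\label{lem:cover}
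For every $\varepsilon>0$ there is a constant $\phi$ and a polynomial-time construction, from $H$, of a set system and an integer $C\ge|E|$ with the following properties. Every element lies in at most $\phi$ sets. In the yes case, some $C$ sets cover all elements. In the no case, for every $\beta\ge0$, any $\beta C$ sets cover at most a fraction $1-e^{-\beta}+\varepsilon$ of the elements.
\end{lemma}
\begin{proof}
The sets are the labeled tuples $(e,\alpha)$, and $C=|E|^k$. An element is a tuple $(u,e_1,\ldots,e_D,\psi)$, where each $e_i$ is incident to $u$ and $\psi$ maps the labels of $u$ to $\{1,\ldots,D\}$. It belongs to $(e_i,\alpha)$ whenever $\psi(\alpha|_u)=i$. So $\phi=D6^k$ works. In the yes case, the labels given by a proper coloring cover every element.

In the no case, we may assume $\beta\le\ln(1/\varepsilon)$, as the bound is trivial otherwise. The chosen sets give each $e$ a list of labels, of average size $\beta$. Draw a uniform element. One of its $D$ lists has more than $m$ labels with probability at most $D\beta/m$. Two lists of size at most $m$ contain labels that agree on $u$ with probability at most $D^2m^2\delta$. Indeed, the provers can answer with random entries of two such lists, where the prover who sees $u$ samples an incident tuple himself.

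Otherwise, the lists restrict to disjoint sets of labels of $u$. If their total size is $n$, a random $\psi$ leaves the element uncovered with probability at least $(1-1/D)^n$. Since $\E n=D\beta$, Jensen's inequality bounds the covered fraction by
\[
1-(1-1/D)^{D\beta}+D\beta/m+D^2m^2\delta .
\]
Choose $D$, then $m$, and then $k$ large enough.
\end{proof}

\subsection{Cells That Cannot Be Linked}

\begin{lemma}\label{lem:gadget}
Fix integers $T,m\ge1$ and $\zeta>0$. Given $H$ and an integer $Q$, one can construct, in time polynomial in $|V|$ and $Q$, a relation graph $G_0$ with no cycle shorter than $Q$, a set of SCs, and a distribution over tuples $(A;X_0,\ldots,X_{T-1})$. Here $A$ is a set of contents and each $X_t$ is a uniformly distributed SC. The following hold.
\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item In the yes case, one content can be stored at each SC so that the contents of $X_0,\ldots,X_{T-1}$ always form a walk starting in $A$.
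\item In the no case, fix any placement with at most $m$ contents per SC. With probability at least $1-\zeta$, every walk $v_0,\ldots,v_{T-1}$ starting in $A$ has an index $t$ such that $X_t$ stores none of $v_0,\ldots,v_{t-1}$, and no $X_s$ with $s\ne t$ stores any content of the walk.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Construction.} An SC is a tuple $(c;z_1,\ldots,z_{2T})$ with a counter $c\in\mathbb Z_Q$, entries $z_1,\ldots,z_T\in E^k$, and entries $z_{T+1},\ldots,z_{2T}\in V^k$. A content is such a tuple together with a label for each entry. Its successors are the contents
\[
(c+1;\ z_2,\ldots,z_T,\ z',\ z_{T+2},\ldots,z_{2T},\ z'').
\]
Here $z'\in E^k$ is incident to $z_{T+1}$ and its label restricts to that of $z_{T+1}$. The entry $z''\in V^k$ and its label are arbitrary, and the other entries keep their labels. Every content has a successor, and the counter excludes cycles shorter than $Q$.

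Draw a uniform $c$ and independent uniform incident pairs $(u_i,e_i)$ for $-T<i<2T$. Set
\[
X_t=(c+t;\ e_{t-T+1},\ldots,e_t,\ u_{t+1},\ldots,u_{t+T}),
\]
and let $A$ consist of all labelings of $X_0$. Each $X_t$ is uniform. In the yes case, every SC stores its own tuple, labeled by a fixed proper coloring. This proves (1).

\textbf{What a walk preserves.} Fix $1\le t<T$ and a walk from $A$. At step $t'<T$, consider its entry with index $T+t-t'$. For $t'<t$, this entry is $u_t$, with its initial label. For $t'\ge t$, it is a tuple of $E^k$ incident to $u_t$, not necessarily $e_t$, whose label restricts to that same initial label.

\textbf{Early hits.} Suppose that $X_t$ stores a content that some walk from $A$ visits at a step $t'<t$. This content has $u_t$ at index $T+t-t'$. Given $X_t$, the tuple $u_t$ is uniform among the $2^k$ tuples incident to $e_t$. A union bound over $t$, $t'$ and the stored contents bounds the probability of this event by $T^2m2^{-k}$.

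\textbf{Hits from two SCs.} Fix $s<t<T$ and steps $s',t'<T$ with $t'\ge t$. Let $\mathcal E$ be the event that some walk from $A$ visits a content of $X_s$ at step $s'$ and a content of $X_t$ at step $t'$. We use it to play the $k$-fold game on $(u_t,e_t)$. The provers share $c$ and all the other pairs. The prover who sees $u_t$ then knows $X_s$, and the prover who sees $e_t$ knows $X_t$. Each picks a uniformly random content stored at his SC.

The first prover reads the entry with index $T+t-s'$ and answers with the label that it gives to $u_t$. The second reads the labeled tuple of $E^k$ with index $T+t-t'$. In each coordinate, he copies its colors to the endpoints that it shares with $e_t$, and completes them to a proper coloring of that edge. This is always possible. A prover whose instructions do not apply answers arbitrarily.

On $\mathcal E$, they pick the two contents of the walk with probability at least $1/m^2$. Both answers then give $u_t$ its initial label on that walk, and they win. Hence $\Pr(\mathcal E)\le m^2\delta$.

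If none of these events occurs, the conclusion of (2) holds. It suffices to choose $k$ so that $T^2m2^{-k}+T^4m^2\delta\le\zeta$.
\end{proof}

\subsection{Combining the Two Constructions}

Let $T=\lceil L\ln(1/\varepsilon)\rceil$, so that $a^T\le\varepsilon$. We prove the theorem with $4\varepsilon$ in place of $\varepsilon$, which suffices.

\underline{Item (1):} Take the set system and the integer $C$ of Lemma~\ref{lem:cover}. We may assume $|E|\ge C_0$. Then apply Lemma~\ref{lem:gadget}, with its own value of $k$, and with
\[
m=\lceil T/\varepsilon\rceil,\qquad\zeta=\varepsilon/\phi,\qquad Q=\max(T,C,g_0).
\]
The graph $G$ has a disjoint copy $G_R$ of $G_0$ for every set $R$ of the system. The SCs are those of Lemma~\ref{lem:gadget}, shared by all copies, and each has capacity $C$.

A type consists of a uniform element $\omega$ and an independent tuple $(A;X_0,\ldots,X_{T-1})$. Its SCs are $X_0,\ldots,X_{T-1}$. Its first contents are the copies of $A$ in all $G_R$ with $\omega\in R$. The instance has polynomial size. No walk repeats a content in its first $T$ steps, so the bounds below hold in both sub-cases.

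\textbf{Yes case.} Take $C$ sets that cover all elements. Each SC stores its content from Lemma~\ref{lem:gadget} in each of the corresponding copies. Every session then has $T$ consecutive hits from the start, so the optimum is at least $1-\varepsilon$.

\textbf{No case.} Fix a placement, and let $n(X,R)$ be the number of contents of $G_R$ stored at $X$. For a uniform SC $X$ and $\ell\ge1$, put
\[
\nu_\ell=\frac1C\,\E\big|\{R:n(X,R)=\ell\}\big| .
\]
The capacity constraint gives $\sum_\ell\ell\nu_\ell\le1$.

Given the tuple, call $R$ \emph{heavy} if $n(X_t,R)>m$ for some $t$. At most $TC/m\le\varepsilon C$ sets are heavy. For each $R$, apply Lemma~\ref{lem:gadget} to the placement restricted to $G_R$, after emptying the SCs that hold more than $m$ of its contents. Say that $R$ \emph{fails} if the conclusion of the lemma does not hold. Since $\omega$ is independent of the tuple, it lies in a failing set with probability at most $\phi\zeta=\varepsilon$.

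Suppose that $R$ is neither heavy nor failing. On any admissible walk in $G_R$, all hits in the first $T$ steps come from one SC $X_t$. They occur no earlier than step $t$, and there are at most $n(X_t,R)$ of them. The walk therefore has value at most
\[
\max_{t<T}\,a^t\big(1-a^{n(X_t,R)}\big)+\varepsilon .
\]

For $y\in(0,1)$, let $\mathcal F_y$ consist of the heavy sets and the sets for which this maximum exceeds $y$. It depends on the tuple but not on $\omega$. Every $X_t$ is uniform, so
\[
\E|\mathcal F_y|/C\le\varepsilon+\sum_\ell\nu_\ell N_\ell(y).
\]
If $\omega$ lies in no failing set, the session can have value above $y+\varepsilon$ only if $\mathcal F_y$ covers $\omega$. By Lemma~\ref{lem:cover} and Jensen's inequality,
\begin{align*}
\Pr(\mathcal F_y\text{ covers }\omega)&\le\E\big[1-e^{-|\mathcal F_y|/C}\big]+\varepsilon\\
&\le1-e^{-\sum_\ell\nu_\ell N_\ell(y)}+2\varepsilon .
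\end{align*}
Integrating over $y$ and using \eq{eq:kappa}, we obtain
\[
f^\circ\le f\le\kappa(a,\nu)+4\varepsilon\le\kappa(a)+4\varepsilon .
\]

\underline{Item (2):} Apply Lemma~\ref{lem:gadget} with $m=C$, $\zeta=\varepsilon$ and $Q=\max(T,C,g_0)$. Use $C$ copies of $G_0$, and let a type start in one uniformly chosen copy. In the yes case, each SC stores one content from each copy, and the optimum is at least $1-\varepsilon$. In the no case, with probability at least $1-\varepsilon$, a session has at most $C$ hits in its first $T$ steps. The optimum is then at most $1-a^C+2\varepsilon$.

\section{Proof of Theorem~\ref{thm:lists}}\label{app:lists}

We use the $k$-fold game of Appendix~\ref{app:hard}, with $k\ge2$ and winning probability at most $\delta$ in the no case. Create one \emph{shared} content for every labeled $u\in V^k$, and set $C=|V|^k$. For every $e\in E^k$, create $Q$ \emph{start} contents. A session begins at a uniformly random start content.

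A start content for $e$ has two twin successors for each label $\alpha$ of $e$. The twins have the same two successors, and so act as the root of a binary tree of depth $k$. The $i$-th branching of this tree selects an endpoint of the $i$-th edge of $e$. The leaf for the resulting tuple $u$ is the shared content $(u,\alpha|_u)$, which is reached at step $k+1$. All earlier contents belong to that start content alone.

Below each shared content we attach its own binary tree of depth $T$. The leaves of these trees lead to two of three final contents, each of which is related to the other two. Choose the constants $Q$ and $T$ so that $C/(Q|E|^k)\le a^{k+1}\sqrt\delta$ and $a^T\le\sqrt\delta$.

In the yes case, store the shared contents labeled by a proper coloring, and recommend the twins for the same coloring. The hit ratio is at least $(1-a)a^{k+1}$.

In the no case, fix a cache and a policy. Sessions whose start content, or a content belonging to it, is cached have probability at most $a^{k+1}\sqrt\delta$. The three final contents contribute at most $a^{k+1}\sqrt\delta$. Mark a shared content if it, or a content in the tree below it, is cached. All remaining hits contribute at most $a^{k+1}$ times the probability of reaching a marked content.

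There are at most $C$ marks, so at most a fraction $\sqrt\delta$ of the tuples $u$ have more than $1/\sqrt\delta$ marked labels. The policy chooses a possibly random label of $e$ before $u$ is drawn, and so defines a strategy for the prover who sees $e$. Let the other prover answer with a random marked label of $u$. As they win with probability at most $\delta$, a marked content is reached with probability at most $2\sqrt\delta$.

The hit ratio in the no case is thus at most $4a^{k+1}\sqrt\delta$. The ratio between the two cases is at most $4\sqrt\delta/(1-a)$, which can be made arbitrarily small.

\end{document}
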